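# Parking an Underactuated Surface Vessel with a Misplaced Zero-Sideslip Point: A Lower Bound for Smooth Polar Feedback and a Robust Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pettersen and Krstić (2026) park an underactuated vessel by feedback in the polar coordinates of a zero-sideslip point, whose location is computed from the hull damping. We show that this strategy has no robustness margin. Let the assumed point lie astern of the true one, by any distance, and let the feedback be continuously differentiable and locally exponentially stabilizing in the polar variables, with no added controller states. Then almost every solution fails to settle in a polar neighborhood of the target whose size is independent of the error. For the GloBa and BoLSA laws, under gain conditions that the published gains meet, the failure is large. If the error is small, almost every start in a given compact set leads to an arrival followed by a turn of nearly $180^\circ$. With surge speed and yaw rate as inputs, the heading then ranges over at least $180^\circ$ forever. The limitation does not come from the vessel. We give a static feedback that parks it exponentially, from any nonzero value of the real-valued heading error, and needs nothing from the sway equation except a lower bound on the damping.

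## 1 Introduction

**Problem.** A vessel without a side thruster fails the condition of Brockett (1983). Pettersen and Krstić (2026) nevertheless park it by time-invariant feedback. They find a point that moves as a unicycle and steer it by polar laws of the kind developed by Aicardi et al. (1995) and Todorovski et al. (2025). The resulting motion avoids the oscillations of periodic designs such as that of Mazenc et al. (2002), and the hull may have asymmetric damping.

On a wheeled robot, the point that does not slip is fixed by the axle. On a ship it is fixed by hydrodynamic coefficients, which are only estimated. This raises three questions. *First*, can a smooth polar law tolerate a small error in the location of the point? *Second*, what does the vessel do under the published laws when there is such an error? *Third*, can any time-invariant feedback park it exactly without this knowledge?

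The mechanism behind our answers is geometric. If the assumed point is astern of the true one, the true point passes the target first. From then on, turning the bow toward the target swings the assumed point away from it. The polar gain is proportional to the inverse of the range, so a small error postpones this instability and does not reduce its effect on the heading.

**Contributions.**

- A lower bound for all smooth, locally exponentially stabilizing polar feedbacks without added states. For an error astern, the ultimate polar error of almost every global solution exceeds a constant that does not depend on the size of the error.
- A description of the failure of GloBa and BoLSA, under explicit gain conditions. A small error astern causes a half turn after arrival. In the four-state model, with the target initially forward of the beam, the heading never again stays within less than $180^\circ$, and an error ahead also prevents exact parking. These statements hold for almost every start.
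- A static feedback that parks the vessel exponentially for all values of the sway coefficients, given a lower bound on the sway damping and an admissible representation of the initial heading. On compact sets of initial states it also tolerates small errors in the other coefficients.

**Nomenclature.**

| Symbol | Meaning |
|---|---|
| $\xi,\eta$ | Forward and starboard components of the vector from the body origin to its desired position |
| $\theta$ | Heading error, a real number |
| $u,v,r$ | Surge speed, sway speed, yaw rate |
| $X_0,X_1,Y_0$ | Sway coefficients; the controller uses $\hat X_0$ for $X_0$ |
| $\ell$ | Distance by which the assumed point lies astern of the true one |
| $F,G$ | Body components of the vector from the assumed point to its target |
| $\rho,\delta,\gamma$ | Polar variables of the assumed point; $\zeta=\tan\gamma$ |

## 2 Polar model with a misplaced point

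In body axes, the model of Pettersen and Krstić (2026) is

$$\dot\xi=-u+r\eta,\qquad \dot\eta=-v-r\xi,\qquad \dot\theta=r,\tag{1a}$$

$$\dot v=(X_0+X_1u)r+Y_0v,\tag{1b}$$

$$\dot u=f_u+\tau_u,\qquad \dot r=f_r+\tau_r.\tag{1c}$$

Here $f_u$ is a linear combination of $u,vr,r^2$, and $f_r$ is a linear combination of $v,r,uv,ur$. The *four-state model* is (1a), (1b), with inputs $(u,r)$. The *six-state model* is all of (1), with inputs $(\tau_u,\tau_r)$. A solution is *parked* if $(\xi,\eta,u,v,r)\to0$ and $\theta\to0$ modulo $2\pi$.

**Assumption 1.** Throughout, $X_1<0$ and $Y_0<0$.

The zero-sideslip point has body coordinates $\big((X_0+X_1u)/Y_0,\,-v/Y_0\big)$. We let the controller know the model exactly, except that it uses a fixed value $\hat X_0$ in place of $X_0$. The error is

$$\ell=(X_0-\hat X_0)/Y_0 .$$

For diagonal inertia, $\ell=(d_{23}-\hat d_{23})/d_{22}$, and the damping entries $d_{22},d_{23}$ do not occur in $f_u,f_r$. The controller computes

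$$F=\xi-\frac{X_1}{Y_0}u-\frac{\hat X_0}{Y_0}(1-\cos\theta),\qquad G=\eta+\frac{v}{Y_0}-\frac{\hat X_0}{Y_0}\sin\theta,\tag{2}$$

and sets $F=\rho\cos\gamma$, $G=\rho\sin\gamma$, $\delta=\gamma+\theta$. It assigns a forward speed $u_a$ by imposing

$$\dot u=\frac{Y_0}{X_1}(u_a-u)-\frac{vr}{X_1},\tag{3}$$

through an integrator in the four-state model and through $\tau_u$ in the six-state model.

**Proposition 1 (The assumed point slips at the speed $\ell r$).** *Along (1a), (1b) and (3),*

$$\dot F=-u_a+rG,\qquad \dot G=(\ell-F)\,r,\tag{4}$$

*and, for $\rho>0$,*

$$\dot\rho=-u_a\cos\gamma+\ell r\sin\gamma,\qquad \dot\delta=\frac{u_a\sin\gamma+\ell r\cos\gamma}{\rho},\qquad \dot\gamma=\dot\delta-r.\tag{5}$$

*Proof of Proposition 1.* Differentiating (2) gives

$$\dot F=-u-\frac{X_1\dot u+vr}{Y_0}+rG,\qquad \dot G=-r\Big(\xi-\frac{X_0+X_1u-\hat X_0\cos\theta}{Y_0}\Big).$$

By (2) and (3) this is (4). Equations (5) are (4) in polar form. ∎

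## 3 Polar stabilizers and the two steering laws

Let $x=(\rho,\delta,\gamma,u,v,r)$, with $r$ omitted for the four-state model, and let $\Upsilon$ be the sum of the absolute values of its entries. "Almost every" and "null" refer to Lebesgue measure.

**Definition 1 (Polar stabilizer).** A *polar stabilizer* assigns $u_a=\rho\,k(x)$, together with $r=\omega(x)$ in the four-state model or $\dot r=\alpha(x)$ in the six-state model. The functions $k,\omega,\alpha$ are $C^1$ on an open set containing $x=0$. For $\ell=0$, the point $x=0$ is an equilibrium of the polar closed loop, and its linearization is Hurwitz.

The designs of Pettersen and Krstić (2026) have $u_a=k_1F$ and $\omega=\omega_1+\omega_2+\omega_3$. With

$$\sigma=\tfrac{k_1}{2}\sin2\gamma,\qquad \chi(\delta)=\tfrac12\arctan(2k_2\delta),\qquad z=\gamma+\chi,$$

the three terms are

$$\text{GloBa:}\quad \omega_1=(1+\chi')\sigma,\quad \omega_2=k_4z,\quad \omega_3=k_3\delta\,\frac{\sin z}{z}\cos(\chi-\gamma),$$

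$$\text{BoLSA:}\quad \omega_1=\sigma,\quad \omega_2=k_2\sin\gamma,\quad \omega_3=k_3\delta\cos\gamma\cos^4\tfrac{\gamma}{2}.$$

Let $D=\partial_\delta+\partial_\gamma$, which is the derivative in $\gamma$ at fixed $\theta$. The six-state designs have

$$\alpha=\sigma D\omega-r\,\partial_\gamma\omega+E-k_5(r-\omega).\tag{6}$$

For GloBa, $E=k_1z/k_3$. For BoLSA, with $q=\sqrt{k_1/k_3}$ and $U=\delta^2+4q^2\tan^2(\gamma/2)$,

$$E=\frac1{2c}\,\partial_\gamma\Big[k_3\Big(1+\frac{2q^2+U}{2qk_2}\Big)U+\Big(\delta+2q\tan\frac\gamma2\Big)^2\Big].$$

All gains are positive, and $k_1k_3\ge k_2^2$ for BoLSA. The state space is $\rho>0$, with $|\gamma|<\pi$ for BoLSA. The functions $\omega(\delta,\gamma)$ and $\alpha(\delta,\gamma,r)$ are odd.

We use two consequences of Pettersen and Krstić (2026, Thms. 1–4), both for $\ell=0$. Solutions remain in the state space, and $\Upsilon\to0$ uniformly on compact sets of initial states. The strict Lyapunov estimates are quadratic near $x=0$, so the four designs are polar stabilizers.

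**Proposition 2 (Signs of the steering laws).**

*(a) For both laws, $\omega>0$ when $\delta>0$ and $0\le\gamma\le\pi/2$. If $k_5\ge2k_1(1+k_2)$, then also $\alpha(\delta,\gamma,0)>0$ there.*

*(b) For BoLSA, and for GloBa with $k_3\le2k_1k_2$, one has $\pm\omega(\delta,\pm\pi/2)>0$ for all $\delta$, and $D\omega>0$ at every zero of $\omega$ with $|\gamma|\le\pi/2$.*

Appendix A contains the proof. Under (b), for each $\theta$ the function $\gamma\mapsto\omega(\gamma+\theta,\gamma)$ has exactly one zero $\gamma^*(\theta)$ in $(-\pi/2,\pi/2)$, and it has the sign of $\gamma-\gamma^*(\theta)$ on $[-\pi/2,\pi/2]$.

The gains simulated by Pettersen and Krstić meet these conditions. They are $(k_1,\dots,k_5)=(0.1,1,0.1,0.5,2)$ for GloBa and $(k_1,k_2,k_3,k_5)=(0.1,0.2,0.4,1)$ for BoLSA.

## 4 Roadmap of results

Theorem 1 covers the whole class and is stated in polar variables. Theorems 2 and 3 use Proposition 2 to describe the heading of the hull. Theorem 4 leaves the class.

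| Result | Feedback | Model | Error | Conclusion |
|---|---|---|---|---|
| Thm. 1 | Any polar stabilizer | Both | Any $\ell>0$ | Error floor independent of $\ell$ |
| Thm. 2 | GloBa, BoLSA | Both | Small $\ell>0$ | Arrival, then a half turn |
| Thm. 3(a) | GloBa, BoLSA | Four-state | Any $\ell>0$ | Heading range of $180^\circ$ forever |
| Thm. 3(b) | GloBa, BoLSA | Four-state | Any $\ell<0$ | No exact parking |
| Thm. 4 | (14) or (15) | Both | Any $X_0$ | Exponential parking |

*Table 1. Results, subject to the conditions in the theorems. The first four hold for almost every start.*

## 5 Lower bound for every polar stabilizer

**Theorem 1 (Error floor independent of the misplacement).** *For every polar stabilizer there is $\Upsilon_*>0$ such that, for every $\ell>0$ and almost every initial state, the solution either ceases to exist in finite time or satisfies*

$$\limsup_{t\to\infty}\Upsilon(t)\ge\Upsilon_* .$$

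*Suppose that the plant also has arbitrary errors in $X_1$, $Y_0$ and the coefficients of $f_u,f_r$, and an additional sway term $Y_1uv$. If $\ell>0$, with $\ell$ computed from the controller's $Y_0$, then the initial states for which $\Upsilon\to0$ still form a null set.*

*Proof of Theorem 1.* Near $x=0$ we use the coordinates $(F,\zeta,w,r)$, where $\zeta=G/F$ and $w=(\theta,u,v)$. Let $S$ denote $\alpha$ in the six-state model and $\omega$ in the four-state model.

*Sign of the lateral gain.* Let $k_0=k(0)$. For $\ell=0$, the linearization consists of the linearized steering law and

$$\dot F=-k_0F,\quad \dot\zeta=k_0\zeta-r,\quad \dot\theta=r,\quad \dot u=\tfrac{Y_0}{X_1}(k_0F-u),\quad \dot v=\hat X_0r+Y_0v .$$

It is Hurwitz, so $k_0>0$. In both models its characteristic polynomial, evaluated at $s=k_0$, equals

$$2k_0^2\,(k_0+Y_0/X_1)(k_0-Y_0)\,\partial_\zeta S(0).$$

A monic Hurwitz polynomial is positive for $s>0$. Hence $\partial_\zeta S(0)>0$.

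*A box independent of $\ell$.* Let $\mathcal B$ be the set $0<F\le b$, $|\zeta|\le b$, $|w|\le b$, with $|r|\le b$ added in the six-state model. By (4),

$$\dot F=\big(r\zeta-\sqrt{1+\zeta^2}\,k\big)F,$$

which does not contain $\ell$. Choose $b\le\frac12$ so that $\partial_\zeta S\ge m>0$ and $\dot F\le-k_0F/2$ on $\mathcal B$. It suffices to show that the solutions which eventually stay in $\mathcal B$ start in a null set. Along them $F\to0$, so they eventually stay in $\mathcal B'=\mathcal B\cap\{F\le b'\}$. The number $b'>0$ is chosen below and may depend on $\ell$.

*Differences of solutions.* Take two solutions in $\mathcal B'$, indexed by 1 and 2. Write $\Delta$ for the first minus the second, and let $N=|\Delta F|+|\Delta G|+|\Delta w|$. The identity

$$F_1\Delta\zeta=\Delta G-\zeta_2\Delta F\tag{7}$$

shows that $|\Delta u_a|$ is bounded by a constant times $N+F_1|\Delta r|$. By (1b), (3) and (4), there is $L$ such that, for all small $b'$,

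$$|\Delta\dot G-\ell\Delta r|+|\Delta\dot F|\le LN+\tfrac{\ell}{8}|\Delta r|,\qquad |\Delta\dot w|\le L(N+|\Delta r|).\tag{8}$$

If $|\Delta F|\le\Delta G$, then (7) gives $\Delta\zeta\ge\Delta G/(2F_1)$. After enlarging $L$,

$$\Delta S\ge\frac{m}{2F_1}\Delta G-L(N+|\Delta r|),\tag{9}$$

where the term $|\Delta r|$ is absent in the four-state model.

*An invariant cone.* Let $M=4L/\ell$ and $K=(2+M)\max\{1,8L/\ell\}$. Consider the cone

$$|\Delta F|<\Delta G,\qquad |\Delta w|<M\Delta G,\qquad \Delta r>K\Delta G .$$

On its closure, $N\le\Delta r$ and $LN\le\ell\Delta r/8$. Thus (8) gives

$$\tfrac34\ell\Delta r\le\Delta\dot G\le\tfrac54\ell\Delta r,\qquad |\Delta\dot F|\le\tfrac14\ell\Delta r,\qquad |\Delta\dot w|\le\tfrac12M\ell\Delta r .$$

Hence $\Delta G-|\Delta F|$ and $M\Delta G-|\Delta w|$ do not decrease in the cone.

In the four-state model, the third inequality of the cone follows from the first two and (9) when $b'$ is small. In the six-state model, on the face $\Delta r=K\Delta G>0$, (9) gives

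$$\Delta\dot r\ge\Big(\frac{m}{2Kb'}-2L\Big)\Delta r>K\Delta\dot G$$

when $b'$ is small. So the cone is invariant while both solutions are in $\mathcal B'$. In it, $\Delta\dot G\ge\frac34\ell K\Delta G$, and therefore one of the two solutions must leave $\mathcal B'$.

*Measure.* Let $\mathcal S$ be the Borel set of states whose solutions stay in $\mathcal B'$ for all $t\ge0$. In the coordinates $(F,G,w,r)$, every line with the direction $(0,1,0,2K)$ meets $\mathcal S$ at most once. In the four-state model the last entry is omitted. By Fubini's theorem $\mathcal S$ is null. The flow maps are $C^1$ diffeomorphisms between open sets, so the union of the preimages of $\mathcal S$ at integer times is null.

*Further errors.* These add a combination of $u,vr,r^2$ to $\dot F$, a combination of $v,ur,uv$ to $\dot G$, and polynomials in the speeds to $\dot w$ and $\dot r$. The first two have zero derivative in $r$ at the origin. Therefore (8) and (9) hold if $\mathcal B'$ is also restricted by $|w|,|r|\le b'$. Every solution with $\Upsilon\to0$ eventually stays in this smaller set, and the same argument applies. ∎

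## 6 Half turn after arrival

Under GloBa and BoLSA, the equations for $(F,G,\theta,r)$ do not contain $u$ or $v$. For $F>0$,

$$\dot F=(r\zeta-k_1)F,\qquad \dot\zeta=k_1\zeta-(1+\zeta^2)r+\frac{\ell r}{F}.\tag{10}$$

The complex number $Z=F-\ell+iG$ is the target as seen from the true zero-sideslip point. By (4),

$$\frac{d}{dt}\big(Ze^{i\theta}\big)=-k_1Fe^{i\theta},\qquad \frac{d}{dt}|Z|^2=2k_1F(\ell-F).\tag{11}$$

Dividing $F$ and $G$ by $|\ell|$ leaves the angles unchanged and replaces $\ell$ by $\pm1$. We call this *normalizing*.

**Theorem 2 (Arrival is followed by a half turn).** *Consider GloBa or BoLSA on the four-state model, or on the six-state model with $k_5\ge2k_1(1+k_2)$. Let $\mathcal K$ be a compact subset of the state space and let $0<\varepsilon<1$. There is $\ell_0>0$ such that, for every $\ell\in(0,\ell_0]$ and almost every $x(0)\in\mathcal K$, there are times $t_1<t_2$ with*

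$$\Upsilon(t_1)\le\varepsilon,\qquad |\theta(t_2)|\ge\pi-\varepsilon .$$

*Proof of Theorem 2.* Let $y=(\zeta,\theta,r)$, with $r$ omitted for the four-state model, and let $|y|$ be the maximum norm. The proof of Theorem 1 applies to the closed subsystem $(F,y)$ with $w=\theta$. So we can fix $b>0$, independent of $\ell$, such that almost no solution eventually stays in $\{F>0,\ |\gamma|<\pi/2,\ |y|\le b\}$. We also require $|r\zeta|\le k_1/2$ for $|y|\le2b$.

Next we choose small numbers $F_*$, $\varepsilon_1\le\varepsilon$ and $\ell_0$, in this order. The constants in $O(\cdot)$ depend only on $b$ and the gains.

*Arrival.* For $\ell=0$ there is a time $t_1$ at which $\Upsilon\le\varepsilon_1/2$ for all starts in $\mathcal K$. Up to that time the solutions lie in a compact subset of the state space. By continuous dependence, for small $\ell$ we have $\Upsilon(t_1)\le\varepsilon_1$, and $F(t_1)$ has a positive lower bound independent of $\ell$. Normalize, and take $\ell_0$ so small that $F(t_1)\ge1$.

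*Passage to $F=F_*$.* Without the term $r/F$ in (10), the $y$-system is locally exponentially stable. Let $W$ be a local quadratic Lyapunov function for it. With that term, $\dot W\le CW/F$ for small $y$, with a constant $C$. Since $\dot F\le-k_1F/2$, the integral of $1/F$ until $F=F_*$ is at most $2/(k_1F_*)$. For $\varepsilon_1$ small, the solution therefore reaches $F=F_*$ at a time $t'$ with $|y(t')|\le F_*$.

*Departure.* Almost every such solution later reaches $|y|=b$. Until it first does,

$$F\le F_*e^{-k_1(t-t')/2},\qquad |G|\le bF,\qquad \frac{d}{dt}(\theta-G)=rF,$$

so $\theta=O(F_*)$. In the six-state model $\dot r$ is bounded there, so an increase of $|r|$ from $b/2$ to $b$ would change $\theta$ by an amount bounded below independently of $F_*$. Hence, for small $F_*$, the boundary is reached at $|\zeta|=b$. By symmetry we take $\zeta=b$, and then $\dot\zeta\ge0$ and $\delta>0$.

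In the four-state model, $r>0$ at this time by Proposition 2(a). In the six-state model, suppose that $r<0$. Then $\dot\zeta\ge0$ and (10) give $|r|\le2k_1bF$. By Proposition 2(a), $\alpha$ has a positive lower bound, independent of $F_*$, while $b/2\le\zeta\le2b$ and $\theta,r=O(F_*)$. So the conditions $r<0$ and $b/2<\zeta<2b$ can persist only for a time $O(F_*)$. During that time $F$ changes by a factor of at most two, $r/F$ stays bounded, and $\zeta=b+O(F_*)$. It is therefore $r$ that reaches zero.

In all cases there is a time $t''$ at which

$$r\ge0,\qquad \delta>0,\qquad 0<\gamma<\pi/2,\qquad F,\,G,\,\theta=O(F_*).$$

*The turn.* Let $\phi(t)=\theta(t)-\theta(t'')$. Follow the solution as long as $F>0$, $G>0$ and $\phi\le\pi-\varepsilon/2$. While $r\ge0$, (5) shows that $\delta$ increases, so $(\delta,\gamma)$ stays in a compact subset of the region of Proposition 2(a). It follows that $r>0$ for $t>t''$, and that $r$ is bounded away from zero after any initial interval. Also $\dot F\ge-k_1F$, so $F$ does not reach zero. By (11),

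$$G(t)=G(t'')\cos\phi+\big(1-F(t'')\big)\sin\phi+k_1\int_{t''}^{t}F(s)\sin\big(\theta(t)-\theta(s)\big)\,ds .\tag{12}$$

The integral is nonnegative. For small $F_*$, the sum of the other two terms is positive on $0\le\phi\le\pi-\varepsilon/2$. So $G$ stays away from zero. There is no finite escape, because of (11) and because (6) is affine in $r$. Hence $\phi$ reaches $\pi-\varepsilon/2$, and at that time $\theta\ge\pi-\varepsilon$. ∎

## 7 Long-term motion of the four-state model

**Theorem 3 (No exact parking for either sign of the error).** *Consider the four-state model under BoLSA, or under GloBa with $k_3\le2k_1k_2$. Every solution with $|\gamma(0)|<\pi/2$ exists for all $t\ge0$. For almost every such initial state the following hold.*

*(a) If $\ell>0$, then for every $T\ge0$,*

$$\sup_{t,s\ge T}|\theta(t)-\theta(s)|\ge\pi .\tag{13}$$

*(b) If $\ell<0$, the solution is not parked.*

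*For any compact subset of the state space, (a) and (b) hold for almost every start in it once $|\ell|$ is small enough.*

For example, Pettersen and Krstić (2026) simulate a hull with $d_{22}=10$ and $d_{23}=0.3$. A controller that takes its damping to be diagonal has $\ell=3$ cm, and (13) applies to the four-state model with their gains.

*Proof of Theorem 3.* Normalize so that $\ell=\pm1$.

*Existence.* For $|\gamma|<\pi/2$, the yaw rate grows at most linearly in $|\theta|$. By (11), $|Z|^2$ grows at most linearly in $t$. By Proposition 2(b), $r\tan\gamma$ is bounded below when $\theta$ is bounded. So (10) keeps $F$ positive on every finite interval.

*Part (a): solutions that violate (13).* Suppose that $\theta$ stays in an interval of length less than $\pi$ for $t\ge T$, and let $I(t)=k_1\int_T^tF$. Projecting the first equation of (11) on the middle direction of the interval gives

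$$|Z(t)|\ge c_0I(t)-|Z(T)|,\qquad c_0>0 .$$

The second equation gives $|Z(t)|^2\le|Z(T)|^2+2I(t)$. Hence $I$ is bounded, and $Ze^{i\theta}$ has a limit $P$. Since $\dot F$ is bounded, Barbalat's lemma gives $F\to0$. The limit points of $\theta$ form a connected set and solve $\operatorname{Re}(Pe^{-i\theta})=-1$. So $\theta$ has a limit $\theta_\infty$.

Let $\zeta^*=\tan\gamma^*(\theta_\infty)$ and fix $\nu>0$. At late times, $r$ has a positive lower bound wherever $\zeta\ge\zeta^*+\nu$. Because $F\to0$, (10) then gives $\dot\zeta>0$ at $\zeta=\zeta^*+\nu$. If $\zeta\ge\zeta^*+\nu$ held at a late time, it would hold forever and $\theta$ would diverge. The same argument applies below $\zeta^*$. Thus $\zeta\to\zeta^*$ and $\rho\to0$.

*Part (a): measure.* The divergence of the closed loop in $(F,G,\theta)$ is

$$-k_1+\partial_\delta\omega+\Big(\frac{\cos\gamma}{\rho}-1\Big)D\omega .$$

By Proposition 2(b), it tends to $+\infty$ along the solutions just described, and so does the Jacobian determinant of the flow. Let $\mathcal S_n$ be the set of initial states of such solutions that never leave the ball of radius $n$. At every time, the integral of the determinant over $\mathcal S_n$ is at most the volume of that ball. By Fatou's lemma $\mathcal S_n$ is null. Every solution that violates (13) starts in some $\mathcal S_n$.

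*Part (b).* On a parked solution, $F\to0$, $r\to0$ and $\theta\to\theta_\infty\in2\pi\mathbb Z$. Hence $\zeta\to\zeta^*=\tan\gamma^*(\theta_\infty)$. Fix $\theta_\infty$ and a small box around $(F,\zeta,\theta)=(0,\zeta^*,\theta_\infty)$. In it $F$ decreases, and we use $s=-F$ as the independent variable. With $J=G+(1+F)\theta$ and $H(\zeta,\theta)=r/(k_1-r\zeta)$, equations (4) and (10) give

$$\frac{dJ}{ds}=-\theta,\qquad \frac{d\theta}{ds}=\frac{H(\zeta,\theta)}{F},\qquad \zeta=\frac{J-(1+F)\theta}{F}.$$

By Proposition 2(b), $\partial_\zeta H\ge m>0$ in the box. Two solutions in the box, compared at equal $F$, satisfy

$$\frac{d\Delta J}{ds}=-\Delta\theta,\qquad \frac{d\Delta\theta}{ds}=\frac{\beta(s)}{F^2}\Big(\Delta J-\big(1+O(F)\big)\Delta\theta\Big),\qquad \beta\ge m .$$

For small $F$ the cone $|\Delta\theta|<2\Delta J$ is invariant, and in it $|d\Delta J/ds|\le2\Delta J$. So $\Delta J$ stays away from zero as $F\to0$.

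Two solutions that start with equal $(F,\theta)$ and different $G$ lie in this cone, after ordering them. They cannot both stay in the box with $J\to\theta_\infty$. Fubini's theorem, preimages at integer times and a union over $\theta_\infty$ give (b).

*Compact sets.* As in the arrival step of Theorem 2, for small $|\ell|$ all solutions from the compact set have $|\gamma|<\pi/2$ at a common time. Preimages of null sets under the flow are null. ∎

Boundedness of solutions is lost as well.

**Proposition 3 (Exponential spin-up).** *For every $\ell>0$, the four-state closed loop has a nonempty open set of initial states, with $\theta(0)$ large, from which $\theta\to\infty$ and*

$$r/\theta\to2k_3/\pi\quad\text{(GloBa)},\qquad r/\theta\to k_3\quad\text{(BoLSA)}.$$

*Proof of Proposition 3.* Normalize, and write $Z=p+iG$, so that $\dot p=-k_1(1+p)+rG$ and $\dot G=-rp$. Let $s_0$ be the claimed limit. For small $|Z|$ and large $\theta$, we have $\gamma=G+O(|Z|^2)$ and $\chi=\pi/4+O(1/\theta)$. Thus, for a constant $s_1$,

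$$r=s_0\theta\big(1+s_1G+O(|Z|^2+1/\theta)\big).$$

Let

$$V=|Z|^2-\frac{k_1}{s_0\theta}\big(2G-s_1G^2+pG\big).$$

The derivative of $|Z|^2$ is $-2k_1(p+p^2)$. The derivative of $V-|Z|^2$ is $k_1(2p+p^2-G^2)+O(|Z|^3+1/\theta)$. Hence, for some $R,\theta_0,C>0$, the set $|Z|\le R$, $\theta\ge\theta_0$ carries the estimates

$$\dot V\le-\tfrac{k_1}{2}V+C/\theta,\qquad \big|V-|Z|^2\big|\le C/\theta,\qquad r\ge s_0\theta/2 .$$

If $|Z(0)|<R/2$ and $\theta(0)$ is large, the solution stays in this set. Then $\theta\to\infty$, $Z\to0$ and $r/\theta\to s_0$. ∎

## 8 Static feedback without the sway coefficients

Polar feedback divides the lateral error by the range, which turns the slip $\ell r$ into the singular term of (10). If the lateral error is divided by $\theta$ instead, and $r/\theta$ tends to a constant, the slip becomes a constant disturbance. It then only shifts the limit of $\eta/\theta$. We therefore feed back the derivative of this ratio,

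$$h=\frac{d}{dt}\,\frac{\eta}{\theta}=-\frac{v+r\xi}{\theta}-\frac{r\eta}{\theta^2},$$

which contains no hull coefficient. For the four-state model, let

$$r=-\lambda\theta,\qquad u=6h-2\lambda\xi=4\lambda\xi+6\,\frac{\lambda\eta-v}{\theta}.\tag{14}$$

For the six-state model, let

$$\tau_r=-f_r-3\lambda r-2\lambda^2\theta,\qquad \tau_u=-f_u-7\lambda u-6\lambda^2\xi+24\lambda h.\tag{15}$$

**Theorem 4 (Exponential parking for every $X_0$ and every $X_1<0$).** *Let $0<\lambda<-Y_0$. Consider (14) with $\theta(0)\ne0$, or (15) with $\theta(0)\ne0$ and $r(0)/\theta(0)>-2\lambda$.*

*(a) The solution exists for all $t\ge0$, $\theta$ never vanishes, and the state and the inputs converge to zero exponentially. The yaw rate changes sign at most once.*

*(b) If $\lambda\le|Y_0|/(5+144|X_1|)$, the surge speed changes sign only finitely many times.*

*(c) Under (15), for each compact set of these initial states, exponential convergence persists under all sufficiently small errors in the coefficients of $f_u,f_r$ and in the two input gains, together with sufficiently small multiples of $uv$ and $\tau_r$ added to (1b).*

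Every state of the vessel meets the initial conditions after a suitable multiple of $2\pi$ is added to $\theta(0)$. Unlike the polar designs, (14) needs no integrator.

*Proof of Theorem 4.* Let $(\bar\eta,\bar v,\bar r)=(\eta,v,r)/\theta$ and $\mu=-Y_0-\lambda>0$. Then

$$\dot\theta=\bar r\theta,\qquad \dot\xi=-u+\theta^2\bar r\bar\eta,\qquad \dot{\bar\eta}=h=-\bar v-\bar r(\xi+\bar\eta),$$

$$\dot{\bar v}=(X_0+X_1u)\bar r+(Y_0-\bar r)\bar v.\tag{16}$$

*Heading.* Under (14), $\bar r=-\lambda$. Under (15), $\dot{\bar r}=-(\bar r+\lambda)(\bar r+2\lambda)$. In both cases $\bar r$ is monotone, $\theta$ never vanishes, and $\theta$ and $\bar r+\lambda$ are $O(e^{-\lambda t})$.

*Remaining states.* Let $\bar x=(\xi,\bar\eta,\bar v,u)$, with $u$ omitted for (14). Then

$$\dot{\bar x}=\big(A+O(e^{-\lambda t})\big)\bar x+B+O(e^{-\lambda t}),\tag{17}$$

where the constants $A,B$ are obtained by setting $\theta=0$ and $\bar r=-\lambda$. Of the two, only $B$ contains $X_0$. At these values, the transfer functions from $u$ to $\xi$ and to $h$ are

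$$-\frac1s\qquad\text{and}\qquad-\frac{\lambda}{s-\lambda}\Big(1+\frac{|X_1|s}{s+\mu}\Big).$$

Closing the loop by (14) or (15) gives the characteristic polynomial of $A$:

$$Q_4(s)=(s+\lambda)(s+2\lambda)(s+\mu)+6\lambda|X_1|s^2,$$

$$Q_6(s)=(s+\lambda)(s+2\lambda)(s+3\lambda)(s+\mu)+24\lambda^2|X_1|s^2 .$$

Write $b_j$ for the coefficient of $s^j$. All coefficients are positive, so the Hurwitz conditions are $b_2b_1>b_0$ for $Q_4$ and $b_3b_2b_1>b_1^2+b_3^2b_0$ for $Q_6$. They hold at $X_1=0$, and $|X_1|$ only increases $b_2$. So $A$ is Hurwitz.

By (17), $\bar x$ converges exponentially to $-A^{-1}B$, which is

$$\xi=u=0,\qquad \bar\eta=-X_0/\mu,\qquad \bar v=-\lambda X_0/\mu .$$

There $h=0$. Multiplying the barred variables by $\theta$ proves (a).

*Reversals.* The condition in (b) is $\mu\ge(4+144|X_1|)\lambda$. Under it, both polynomials are positive at $0$, negative at $-3\lambda/2$ and positive at $-2\lambda$, and $Q_6(-4\lambda)<0$. So all their roots are real.

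The coefficients of (17) are analytic in $\kappa=e^{-\lambda t}$ at $\kappa=0$. With a constant component appended, (17) is a linear system in $\kappa$ with a singularity of the first kind and real exponents. Hence $u$ is a finite sum of terms $\kappa^a(\ln\kappa)^j$ times convergent power series, with $a$ real (Coddington and Levinson, 1955, Ch. 4). Such a function either vanishes identically or has a constant sign for small $\kappa>0$. Since $u$ is analytic in $t$, (b) follows.

*Other errors.* In the variables $(\theta,\bar r,\bar x)$, the perturbed closed loop is a polynomial vector field whose coefficients depend smoothly on the errors. The hyperplane $\theta=0$ is invariant. The nominal equilibrium has a block-triangular Jacobian with diagonal blocks $-\lambda$, $-\lambda$ and $A$.

By the implicit function theorem, the equilibrium persists within $\theta=0$. It remains exponentially stable, with a basin that contains a fixed neighborhood. By (a) and continuous dependence, all solutions from the compact set enter that neighborhood when the errors are small. At the perturbed equilibrium, $\dot\xi=0$ gives $u=0$, and $\dot{\bar\eta}=0$ gives $h=0$. Then $\dot u=0$ gives $\xi=0$. This proves (c). ∎

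## 9 Scope and prior results

**Remark 1 (Starts from rest).** The exceptional sets of Theorems 2 and 3 lie in flow-invariant null sets of the subsystem that omits $(u,v)$. In the six-state model, the hyperplane $r=0$ is transverse to the flow almost everywhere, since $\alpha(\delta,\gamma,0)$ is analytic and not identically zero. Both theorems therefore also hold for almost every initial pose at rest.

**Remark 2 (What is not claimed).** The theorems of Pettersen and Krstić (2026) concern $\ell=0$ and are not contradicted.

Theorem 1 does not cover adaptive or other additional controller states, laws that are singular at $\rho=0$ in polar variables, or linearizations that are not Hurwitz. It says nothing about docking to a moving leader (Krstić and Pettersen, 2026). For the six-state model we prove one half turn and the error floor, but not (13). For $\ell<0$ we give no lower bound on the size of the error. All negative results assume that the feedback is left on.

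Theorem 4 gives convergence and does not give Lyapunov stability in Cartesian variables. Its inputs are large when $\theta(0)$ is small compared with the lateral errors, and shifting $\theta(0)$ by $2\pi$ to avoid this costs a full turn.

**Remark 3 (Earlier robustness results).** The closest negative result known to us is that of Lizárraga et al. (1999), on the loss of stability of continuous homogeneous stabilizers under perturbations of the vector fields. Polar laws are discontinuous in Cartesian variables and lie outside that class. In addition, the perturbation here is a single physical coefficient, the failure occurs for almost every start, and its size is bounded below. Kim et al. (2025) obtain robustness of polar laws to unknown input coefficients, which do not make the controlled point slip.

It is classical that a point behind the axle is a nonminimum-phase output in forward motion. The cone argument in Theorem 1 adapts a standard tool of hyperbolic dynamics (Katok and Hasselblatt, 1995).

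**Remark 4 (Sources of the design).** Division by a decaying coordinate is the $\sigma$-process of Astolfi (1996). Reyhanoglu (1997) applied it to a vessel with known diagonal coefficients. Feeding back a signal that vanishes at an unknown equilibrium is the idea of washout control (Abed et al., 1994). Theorem 4 combines the two, with gains that work for all $X_0$, all $X_1<0$ and all $Y_0<-\lambda$.

Morin and Samson (1999) obtain robust exponential stabilization of driftless systems by periodically updated inputs. For vessels, time-varying feedback gives global asymptotic stability with known non-diagonal matrices (Ma, 2011) and with parameters known only within bounds (Xie and Ma, 2015).

## 10 Conclusions

The reduction of a vessel to a unicycle is exact, and smooth polar parking depends on that exactness. No choice of gains or steering law within Definition 1 gives a margin against placing the zero-sideslip point too far astern. Under GloBa and BoLSA with the published gains, an arbitrarily small error of this kind turns the vessel around after it has arrived. Exact exponential parking by time-invariant feedback remains possible without knowing where the point is, if the lateral error is normalized by the heading error instead of the range.

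## Appendix A Proof of Proposition 2

Let $j(z)=1/z-\cot z$. It is odd and increasing on $(-\pi,\pi)$, with $j'<1$ on $[-\pi/4,\pi/4]$ and $j(3\pi/4)<3/2$. For $\delta\ge0$,

$$0\le\chi<\pi/4,\qquad 0<\chi'\le k_2,\qquad -2k_2\chi'\le\chi''\le0 .$$

For GloBa, wherever $\omega_3>0$ and $\delta>0$,

$$\frac{D\omega_3}{\omega_3}=\frac1\delta-(1+\chi')j(z)+(1-\chi')\tan(\chi-\gamma).\tag{A.1}$$

*Part (a).* In the stated region, $\sigma$, $E$, $D\omega_2$ and all $\omega_i$ are nonnegative, and $\omega_2+\omega_3>0$.

For BoLSA, $\sigma D\omega_1\ge-k_1\omega_1$ and

$$\sigma D\omega_3\ge-k_1(1-\cos\gamma)(1+3\cos\gamma)\,\omega_3\ge-\tfrac43k_1\omega_3 .$$

For GloBa,

$$\sigma D\omega_1=\Big(k_1\cos2\gamma+\frac{\sigma\chi''}{1+\chi'}\Big)\omega_1\ge-k_1(1+k_2)\omega_1 .$$

After multiplication by $\sigma$, the second term of (A.1) is at least $-\frac34k_1(1+k_2)$. The third is at least $-k_1\sin^2\gamma$ if $\gamma\ge\chi$, and at least $-k_1k_2/2$ otherwise.

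Thus $\sigma D\omega\ge-\frac74k_1(1+k_2)\omega$ for both laws, and (6) gives $\alpha(\delta,\gamma,0)>0$.

*Part (b), BoLSA.* Here $\omega(\delta,\pm\pi/2)=\pm k_2$. For $|\gamma|<\pi/2$,

$$\frac{\omega}{\cos\gamma\cos^4(\gamma/2)}=\frac{k_1\sin\gamma+k_2\tan\gamma}{\cos^4(\gamma/2)}+k_3\delta ,$$

and $D$ applied to the right side is positive.

*Part (b), GloBa.* By oddness, take $\delta\ge0$. For $0\le\gamma\le\pi/2$, $\omega>0$ except at the origin.

For $-\pi/2\le\gamma\le-\pi/4$, we have $\omega_2<0$ and $\omega_1\le-k_1\cos\gamma/\sqrt2$. Also

$$\cos(\chi-\gamma)\le\sqrt2\,\sin(\pi/4-\chi)\cos\gamma,\qquad \delta\,(\pi/4-\chi)\le\frac1{4k_2}.$$

Hence $\omega_3\le\sqrt2\,k_3\cos\gamma/(4k_2)\le-\omega_1$, and $\omega<0$.

For $-\pi/4\le\gamma\le0$, we have $D\omega_2>0$ and

$$D\omega_1=k_1(1+\chi')\cos2\gamma+\sigma\chi''\ge0 .$$

At $\delta=0$, $D\omega_3>0$ directly. For $\delta>0$, write (A.1) as

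$$\frac1\delta+\big[\tan(\chi-\gamma)-j(z)\big]-\chi'\big[\tan(\chi-\gamma)+j(z)\big].$$

The first bracket is nonnegative, because $j(z)\le|z|\le\chi-\gamma$. At fixed $\delta$, the second bracket increases as $\gamma$ decreases, because $j'<1$. It is therefore at most $\tan(\chi+\pi/4)=n+\sqrt{1+n^2}$, where $n=2k_2\delta$. Finally,

$$\delta\chi'\big(n+\sqrt{1+n^2}\big)=\frac{n\big(n+\sqrt{1+n^2}\big)}{2(1+n^2)}<1 .$$

So $D\omega_3>0$, and $D\omega>0$ on this range, which contains every zero with $\delta\ge0$. ∎
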